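# One Invariant Fusion Layer Simulates Every Multi-Group Equivariant Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A network can be made equivariant to a product $G_1\times\cdots\times G_N$ cheaply by giving each factor its own channel and letting the channels exchange only invariants, as in the invariant-symmetric (IS) layers of Baltaji et al. (2024). We determine what such designs lose, for both problems posed in that work. When each factor acts on its own input, they lose at most a polynomial in size. Every equivariant network of size $s$, with hidden features that may mix all the factors, can be replaced by separate encoders, one fusion of invariants, and separate decoders, of total size $\mathrm{poly}(s)$. The polynomial does not depend on the groups or on $N$, and the encoders do not depend on the weights being simulated. The simulation is exact for finite groups with pointwise activations. For compact groups with tensor products, it reaches any accuracy at a fixed size. When abelian factors act on a single input, we show that the worst-case price of equivariant layers is the sum of the orders of the Sylow subgroups, up to polynomial factors and an arbitrarily small loss in the exponent. Thus the cost adds over primes and multiplies within a prime.

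## 1 Introduction

Many symmetries are products of smaller ones. Two graphs can be relabeled independently, each molecule in a collection can be rotated on its own, and several pairs of words can be swapped in a sentence. Averaging a model over $G=G_1\times\cdots\times G_N$, as in equitune (Basu et al., 2023), multiplies its cost by $\prod_i|G_i|$. Baltaji et al. (2024) proposed two designs whose cost is governed by $\sum_i|G_i|$ instead. The first, for multiple inputs, connects single-group channels by IS layers, and they proved that every linear equivariant map between such channels has this form. The second, for a single input, gives up some expressivity.

The linear characterization assumes that each feature belongs to one channel. Hidden features of a deep network need not. Cross-attention between two graphs keeps a feature for each pair of nodes, which moves under both groups. The parity of $N$ signs moves under all $N$ groups. The basic question about multi-group designs is whether such mixed features can be exponentially more efficient than invariant fusion.

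The obvious way to remove mixed features is to have each channel send a canonical form of its input. This fails in general. Continuous canonical forms often do not exist (Dym et al., 2024), and polynomial-size symmetric circuits cannot even distinguish all graphs (Cai et al., 1992; Anderson & Dawar, 2017).

Our main result is that mixed features can nevertheless always be removed at polynomial cost (Thms. 1 and 2). Each channel sends an invariant description of how its input looks to the architecture being simulated. The fusion network runs the original computation on these descriptions without reconstructing any input.

The single-input problem has a different answer. For abelian factors of coprime orders, the additive cost is attainable with no loss of expressivity (Thm. 3). For $\mathbb Z_2^N$, a function with a small ordinary network can require cost $\Omega(2^{(1-\varepsilon)N})$ from equivariant layers, whatever their depth and hidden representations (Thm. 4).

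The results are stated in §3 and applied in §4. Building blocks are in Appendix A and the proofs of the theorems are in Appendix B.

## 2 Background and Related Works

**Equivariant networks.** A *network* is a finite directed acyclic graph. Its sources are the inputs, some neurons are marked as outputs, and each non-input neuron $\alpha$ has the value
$$z(\alpha)=\sigma_\alpha\Big(b_\alpha+\sum_\beta w_{\alpha\beta}\,z(\beta)\Big).$$
The activations $\sigma_\alpha:\mathbb R\to\mathbb R$ are locally Lipschitz. A *ReLU network* uses only ReLU and the identity. The *size* is the number of neurons.

For a finite group $G$, a *$G$-network* carries an action of $G$ on its neurons that preserves the inputs, outputs, edges, weights, biases and activations. With $(gX)(\alpha)=X(g^{-1}\alpha)$, this gives $z(g\alpha;gX)=z(\alpha;X)$. These are the usual stacks of equivariant linear maps and pointwise activations, with arbitrary hidden permutation representations and skip connections. On bounded inputs they include products and softmax, by using squares, exponentials and clipped reciprocals as activations.

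For a compact group $G$, a *steerable $G$-network* is a sequence of features in finite-dimensional orthogonal representations. Each non-input feature is an equivariant affine function of earlier features, an equivariant bilinear function of two earlier features, or an activation of an earlier invariant scalar. Its size is the sum of the dimensions. This models tensor-product layers with gates (Thomas et al., 2018).

**Decomposition over products.** Feferman & Vaught (1959) reduced first-order properties of a sum or product of structures to properties of the parts. For formulas, the increase in size is non-elementary (Dawar et al., 2007). Passing from a symmetric computation to an ordinary one on an ordered summary goes back to Abiteboul & Vianu (1995) and Otto (1997). Together with Anderson & Dawar (2017), these are the closest ancestors of Thm. 1. They concern discrete inputs, symmetric groups and a bounded number of variables.

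For neural networks, Bhattacharyya (2026) compiles networks on Boolean sets and graphs into symmetric ones by reconstructing an equivalent input. That work notes a barrier to reconstruction beyond the first Weisfeiler–Leman level. Zweig & Bruna (2022) show that, with analytic activations, replacing pairwise features by pooled ones can require exponential width. Villar et al. (2021) express equivariant functions for classical groups through inner products. We know of no earlier polynomial simulation by invariant fusion for general groups and hidden representations.

**Additional related works.** Any equivariant ReLU network can be made a $G$-network at a factor $|G|$ in size (see Chen et al., 2026). Exponential lower bounds for circuits symmetric under $S_n$ are due to Dawar & Wilsenach (2020), building on Cai et al. (1992). Rossman (2019) and Pago (2023) study related symmetric computations of parities. What Thm. 4 adds is the sharp exponent in the group order.

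## 3 Method

### 3.1 Problem Formulation

Let $G=G_1\times\cdots\times G_N$. Throughout, $\mathrm{poly}$ denotes a polynomial with absolute degree and coefficients.

**Multiple inputs.** There are inputs $X_1,\dots,X_N$ of positive dimension and outputs $Y_1,\dots,Y_N$, some possibly empty. Only $G_i$ acts on $X_i$ and $Y_i$. An invariant output can be placed in any $Y_i$. No condition is placed on hidden features.

**Definition 1.** A *one-fusion network* has the form
$$m_i=E_i(X_i),\qquad u=\Phi(m_1,\dots,m_N),\qquad Y_i=D_i(X_i,u).$$
Here the encoder $E_i$ and decoder $D_i$ are $G_i$-networks, $\Phi$ is an ordinary network, and all groups act trivially on $m_i$ and $u$. In the steerable version, $E_i$, $\Phi$ and $D_i$ are steerable networks.

Copying $\Phi$ into each channel gives the multi-input architecture of Baltaji et al. (2024) with exactly one IS layer.

**Single input.** Here $G$ permutes the coordinates of one input and one output, and a coordinate may be moved by many factors.

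### 3.2 Characterization of Deep Multi-Group Networks

Our first theorem is the nonlinear counterpart of the linear characterization.

**Theorem 1.** *Let $G_1,\dots,G_N$ be finite groups, and let $M$ be a $G$-network of size $s$ for the multiple-input problem. For every bounded set $\mathcal X$, there is a one-fusion network of size $\mathrm{poly}(s)$ that equals $M$ on $\mathcal X$. It uses only ReLU, the identity and the activations of $M$. Its encoders are ReLU networks that depend only on the graph of $M$ and the group action. If the activations of $M$ are globally Lipschitz, $\mathcal X$ may be the whole input space.*

A one-fusion network is itself a $G$-network. Hence, for ReLU networks, the smallest sizes at which the two architectures compute any given function are polynomially related.

The proof has two main steps. First, channel $i$ computes a short continuous *signature* for every neuron of $M$. Neurons in one $G_i$-orbit with close signatures have close values, whatever the other inputs are. The fusion network can therefore retrieve values exactly by signature. Second, a table indexed by one signature per channel could be exponentially large in $N$. We index it along a chain of subgroups instead, and carry out sums one factor at a time.

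### 3.3 Beyond Finite Groups

The same conclusion holds for continuous symmetries, by a different argument.

**Theorem 2.** *Let $G_1,\dots,G_N$ be compact groups, and let $M$ be a steerable $G$-network of size $s$ for the multiple-input problem. For every bounded set $\mathcal X$ and every $\varepsilon>0$, there is a steerable one-fusion network of size $\mathrm{poly}(s)$ that is within $\varepsilon$ of $M$ on $\mathcal X$. The only new activations are ReLU and $t\mapsto1/\max(t,1)$. The encoders are polynomial maps that do not depend on $\varepsilon$, $\mathcal X$ or the weights of $M$.*

**Computational complexity.** Neither bound involves the orders or dimensions of the groups, and the bound in Thm. 2 does not involve $\varepsilon$. If the steerable network also applies ReLU pointwise to permutation representations, the size becomes $\mathrm{poly}(s,\log(2+C/\varepsilon))$, where $C$ depends on $M$ and $\mathcal X$ (Appendix B.2).

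### 3.4 Large Product Groups on a Single Input

We now start from an ordinary network and ask how much larger an equivariant one must be. A finite abelian group is the direct product of its Sylow subgroups $P_p$, one for each prime $p$ dividing its order.

**Theorem 3.** *Let a finite group $G$ permute the input and output coordinates, $d$ in total. Let $f$ be an equivariant function computed by an ordinary ReLU network of size $s$.*

*(a) In the multiple-input problem, $f$ is computed by a one-fusion ReLU network of size $\mathrm{poly}(d)\,(s+\sum_i|G_i|)$.*

*(b) If $G$ is abelian, then for any action $f$ is computed by a ReLU $G$-network of size $\mathrm{poly}(d)\,(s+\sum_p|P_p|)$.*

The second design of Baltaji et al. (2024) presupposes an operator that removes one factor from the input while preserving the others. The proof of (b) builds such operators for the Sylow factors.

No finer factorization helps in general. We prove this in a generous model. A *block network* is a sequence of features in arbitrary real representations of $G$. Each is obtained from earlier ones by

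- an equivariant affine map, at no cost;
- an equivariant bilinear map, at a cost equal to its output dimension; or
- a *block*, meaning an arbitrary equivariant function of a feature on which $G$ acts through a quotient $Q$, at cost $|Q|$.

The last cost is the number of forward passes that equitune needs, with a backbone of unlimited size. For abelian $G$, both kinds of network in §2 have cost at most their size. In particular, $G$ acts on an orbit of $n$ neurons through a quotient of order $n$.

**Theorem 4.** *Let $G$ be a finite abelian group, let $P$ be a nontrivial Sylow subgroup of exponent $q$, and let $0<\varepsilon<1$. There are a permutation action of $G$ on $d=O(q^{1+12/\varepsilon}\log^2|P|)$ coordinates, an invariant function $f$, and an input distribution under which $f$ is a uniform bit, with the following properties. An ordinary ReLU network of size $\mathrm{poly}(d)$ computes $f$. Every block network of cost $S$ with invariant output predicts $f$ with probability at most*
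$$\frac12+\frac{2q^6(S+1)}{|P|^{1-\varepsilon}}.$$

**Computational complexity.** For abelian factors of bounded order, $q$ and the number of primes are bounded, and $d=O_\varepsilon(N^2)$. Taking the largest $P$ shows that $\sum_p|P_p|$ in Thm. 3(b) cannot be replaced by any smaller power of itself. For $\mathbb Z_2^N$, the factor $|G|$ paid by group averaging is therefore optimal in the exponent.

## 4 Applications

### 4.1 Matching Graphs and Molecules

Graph matching networks (Li et al., 2019) use cross-attention between two graphs in every layer. By Thm. 1, polynomially larger encoders applied to each graph separately, followed by an ordinary network, compute the same scores on bounded inputs. The embeddings can be stored once and remain valid when the matching network is retrained. Thm. 2 gives the corresponding statement for tensor-product networks on any number of independently rotated bodies.

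### 4.2 Sets of Symmetric Objects

**Corollary 1.** *Let $H$ be finite, and let $H^N\rtimes S_N$ act on $N$ inputs of the same type. Every invariant ReLU network for this group, in the sense of §2, of size $s$ equals one of size $\mathrm{poly}(s)$ that applies a shared invariant $H$-network to each input and then an $S_N$-network to the results.*

*Proof.* Apply Thm. 1 to the subgroup $H^N$. Use all $N$ encoders together as the shared encoder. Since the outputs are invariant, the fusion network in that proof already computes them. Rearrange the $N$ messages by Lem. 3, and give the fusion network the $i$th part of the $i$th message. For a good seed, this evaluates the original network on a permutation of its inputs, which does not change its value. Take the median over polynomially many seeds. ∎

### 4.3 Word Swaps in Language

In the language applications of Baltaji et al. (2024), the factors act on disjoint word lists. The one-hot coordinates then split into separate inputs, so Thm. 3(a) gives additive cost without loss of expressivity. Disjointness matters. For $\mathbb Z_2^N$, the hard action in Thm. 4 is also an action on sentences. Each factor swaps a set of word pairs, but the sets overlap.

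## 5 Conclusion

For independent groups acting on separate inputs, one exchange of invariants is as powerful as any equivariant architecture of §2, up to a polynomial in size. For abelian groups on a single input, the cost splits over primes and in general no further.

These are results on expressivity. The polynomials have high degree, the simulations increase depth, and we do not bound the weights or address training. We have not determined the sharp single-input cost for nonabelian groups.

## A Additional Definitions and Building Blocks

Norms are maximum norms, except in B.2. Minima of vectors are coordinatewise, and a scalar added to a vector is added to every coordinate.

We repeatedly use the identity behind the extension formula of McShane (1934). If $p_{j_0}=0$ and $\|v_j-v_{j_0}\|\le p_j$ for all $j$, then
$$\min_j\,(v_j+p_j)=v_{j_0}.\tag{1}$$

The usual binary tree for a maximum is not an $S_n$-network. We use a fixed-schedule version of the iteration of Michelot (1986).

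**Lemma 1.** *ReLU $S_n$-networks with fixed output neurons compute the maximum of $n$ numbers in size $O(n^2)$, and all their order statistics in size $O(n^3)$.*

*Proof.* Let $\theta_n$ be the mean of $x_1,\dots,x_n$. For $r=n-1,\dots,1$, put
$$\theta_r=\theta_{r+1}+\frac1r\sum_a(x_a-\theta_{r+1})_+ .$$
We claim that $\theta_r\le\max_a x_a$ and that fewer than $r$ entries exceed $\theta_r$. This holds for $r=n$. In the inductive step at most $r$ summands are nonzero, which gives the first assertion. If exactly $r$ are nonzero, $\theta_r$ is the mean of those entries, so one of them no longer exceeds it. Otherwise the second assertion follows from $\theta_r\ge\theta_{r+1}$.

Hence $\theta_1$ is the maximum. The sum of the $k$ largest entries is $\min_a[kx_a+\sum_b(x_b-x_a)_+]$. Differences of these sums are the order statistics. ∎

For a positive integer $r$, called a *seed*, define $\varphi_r(v)=\sum_{k=1}^D(5D^2)^{rk}v_k$ on $\mathbb R^D$.

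**Lemma 2.** *Let $A$ be a set of at most $a$ real numbers. All but at most $a^4D^2$ seeds satisfy*
$$\|v-v'\|\le2|\varphi_r(v)-\varphi_r(v')|\quad\text{for all }v,v'\in A^D.$$

*Proof.* Discard $r$ if $(\delta/\delta')(5D^2)^{r(k-j)}\in[1/(2D),2D]$ for some $j<k$ and some positive differences $\delta,\delta'$ of elements of $A$. Each choice of $(\delta,\delta',j,k)$ discards at most one seed. For a remaining seed and $v\ne v'$, the term of $\varphi_r(v-v')$ of largest magnitude exceeds each other term by a factor of $2D$. The sum has at least half that magnitude, which is at least $\|v-v'\|/2$. ∎

**Lemma 3.** *For each seed $r$ there is a ReLU $S_n$-network $\mathrm{Sort}_r:(\mathbb R^D)^n\to(\mathbb R^D)^n$, of size $\mathrm{poly}(n,D)$, with fixed output neurons. For each input, all but $\mathrm{poly}(n,D)$ seeds are good, meaning that the output is a rearrangement of the input vectors.*

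*Proof.* Compute $a_j=\varphi_r(v_j)$ and the order statistics $a_{(k)}$. Let the $k$th output be $\min_j(v_j+2|a_{(k)}-a_j|)$. Apply (1) and Lem. 2, with $A$ the set of all input entries. ∎

Two conventions will be used.

First, suppose a group permutes a family of lists of neurons. Attach a copy of one of these $S_n$-networks to each list. The result is again equivariant as a network: a group element maps one copy to another by the automorphism corresponding to the permutation it induces on the list positions.

Second, if more than half of several candidate values are correct, their median is correct. Lem. 1 computes it. Seeds are thus enumerated, and all our networks are deterministic.

## B Proofs

### B.1 Proof of Thm. 1

Write $G_{-i}$, $G_{<i}$ and $G_{>i}$ for the products of the indicated factors. We may take $\mathcal X$ to be $G$-stable. Let $L$ be a Lipschitz constant for all activations on the arguments that occur over $\mathcal X$. Note that $N\le s$. The group preserves the depth of a neuron, so orbits can be processed in order of depth.

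**Lemma 4 (Signatures).** *For each $i$, a ReLU $G_i$-network of size $\mathrm{poly}(s)$, independent of the weights, computes from $X_i$ a vector $c_i(\alpha)\in\mathbb R^{s+1}$ for every neuron $\alpha$ of $M$. The group $G_i$ permutes these vectors as it permutes the neurons. There is a constant $K$ such that*
$$|z(h\alpha)-z(h\alpha')|\le K\|c_i(\alpha)-c_i(\alpha')\|\tag{2}$$
*for all $\alpha'\in G_i\alpha$, $h\in G_{-i}$ and $X\in\mathcal X$.*

*Proof.* It suffices to treat $h=1$, because $z(h\alpha;X)=z(\alpha;h^{-1}X)$ and $h$ does not change $X_i$.

For a coordinate $\alpha$ of $X_i$, put $c_i(\alpha)=(X(\alpha),0,\dots,0)$. The other inputs are fixed by $G_i$, and we give them signature zero.

Now let $A$ be a $G_i$-orbit of non-input neurons, and suppose (2) holds at smaller depths. Split the edges entering $A$ into $G_i$-orbits $R$. For $\alpha\in A$, let $R(\alpha)$ be the set of tails of the edges in $R$ that enter $\alpha$. For fixed $R$, these sets have equal size, they lie in one $G_i$-orbit, and their edges have equal weight.

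Let $u(\alpha)$ concatenate the lists $\mathrm{Sort}_r\big((c_i(\beta))_{\beta\in R(\alpha)}\big)$ over all $R$ and all $r\le T$. Choose $T=\mathrm{poly}(s)$ larger than twice the bound on bad seeds in Lem. 3. For any $\alpha,\alpha'\in A$ and any $R$, some seed is good for both lists. It gives a bijection $R(\alpha)\to R(\alpha')$ that changes signatures by at most $\|u(\alpha)-u(\alpha')\|$. By induction,
$$|z(\alpha)-z(\alpha')|\le LK\Big(\sum_\beta|w_{\alpha\beta}|\Big)\|u(\alpha)-u(\alpha')\|.$$

It remains to shorten $u$, which we do by generic projection, as in Balan et al. (2022) and Dym & Gortler (2024). Each difference $u(\alpha)-u(\alpha')$ is piecewise affine in $X_i$, with finitely many pieces. All such differences therefore lie in a finite union of linear subspaces of dimension at most $s+1$. A generic linear map $\Pi$ into $\mathbb R^{s+1}$ is injective on each subspace. Hence $\|v\|\le C\|\Pi v\|$ on the union, for some $C$.

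Put $c_i(\alpha)=\Pi u(\alpha)$ and enlarge $K$. Each of the at most $s$ orbits adds $\mathrm{poly}(s)$ neurons. ∎

**Tables.** Choose a base neuron $\gamma$ in each $G$-orbit $O$. Put $O_0=\{\gamma\}$ and $O_i=G_1\cdots G_i\gamma$. The sets $gO_{i-1}$ with $g\in G_i$ are orbits of $G_{<i}$, so they partition $O_i$. Call them *cells*. Their number is $n_i=|O_i|/|O_{i-1}|$.

A *transversal* is a list $t_{i,1},\dots,t_{i,n_i}\in G_i$ such that the sets $t_{i,k}O_{i-1}$ are all the cells. Given a transversal for each $i$, define the table
$$T_O(k_1,\dots,k_N)=z(t_{1,k_1}\cdots t_{N,k_N}\gamma).$$
It has $\prod_in_i=|O|\le s$ entries. The transversals will depend on the input, and the fusion network will see them only through signatures. For $g\in G_i$, put
$$e_{i,O}(g)=\big(c_i(g\eta)\big)_{\eta\in G_{-i}\gamma}.$$
Since the factors commute, this depends only on $g\gamma$.

**Lemma 5 (Averaging).** *Let $B_i$ be a nonempty list of at most $s$ elements of $G_i$, for each $i$. A ReLU network of size $\mathrm{poly}(s)$ computes*
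$$\operatorname*{avg}_{g_1\in B_1,\dots,g_N\in B_N}z(g_1\cdots g_N\gamma)$$
*from $T_O$, the vectors $e_{i,O}(t_{i,k})$, and the lists $(e_{i,O}(g))_{g\in B_i}$. The network does not depend on the transversals, and depends on the lists only through their lengths.*

*Proof.* Let $J_i=O_i\cap G_{>i}\gamma$, so that $J_0=J_N=\{\gamma\}$. For $\eta\in J_i$ and $\mathbf k=(k_{i+1},\dots,k_N)$, put
$$A_i(\eta;\mathbf k)=\operatorname*{avg}_{g_1\in B_1,\dots,g_i\in B_i}z(g_1\cdots g_i\,t_{i+1,k_{i+1}}\cdots t_{N,k_N}\,\eta).$$
This array has at most $|O_i|\,n_{i+1}\cdots n_N=|O|$ entries. Also $A_0=T_O$, and $A_N(\gamma)$ is the desired average. We claim that
$$A_i(\eta;\mathbf k)=\operatorname*{avg}_{g\in B_i}\ \min_{\substack{k\le n_i\\ \eta'\in J_{i-1}\cap G_i\eta}}\Big[A_{i-1}(\eta';k,\mathbf k)+K\|c_i(g\eta)-c_i(t_{i,k}\eta')\|\Big].\tag{3}$$

Fix $g$. Let $h=g_1\cdots g_{i-1}t_{i+1,k_{i+1}}\cdots t_{N,k_N}\in G_{-i}$, with $g_j$ ranging over $B_j$. Then $A_{i-1}(\eta';k,\mathbf k)=\operatorname{avg}_h z(h\,t_{i,k}\eta')$. The neurons $g\eta$ and $t_{i,k}\eta'$ lie in one $G_i$-orbit. By (2), every bracket is at least $\operatorname{avg}_h z(hg\eta)$.

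Some bracket attains this value. Indeed, $g\eta\in O_i$, so $g\eta=t_{i,k}\eta'$ for some $k$ and some $\eta'\in O_{i-1}$. Then $\eta'\in G_i\eta\subseteq G_iG_{>i}\gamma$, so $\eta'\in J_{i-1}$. For this pair the penalty is zero. Averaging over $g$ proves (3).

Both $\eta\in G_{>i}\gamma$ and $\eta'\in G_{<i}\gamma$ lie in $G_{-i}\gamma$, so all signatures in (3) are among the data. The index sets do not depend on the input. Thus $N$ applications of (3) give the network. ∎

**From one table to the next.** Let $O$ be a non-input orbit with base $\gamma$. Let $S_i$ be the stabilizer of $\gamma$ in $G_i$. Split the in-neighbors of $\gamma$ into orbits $R$ of $S_1\times\cdots\times S_N$. The edges from $R$ to $\gamma$ have a common weight $w_R$.

Each $R$ lies in an earlier $G$-orbit $O_R$, with base $\gamma_R$. Fix $a_{R,i}\in G_i$ with $a_{R,1}\cdots a_{R,N}\gamma_R\in R$. For $t_i\in G_i$, equivariance of the weights gives
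$$z(t_1\cdots t_N\gamma)=\sigma_\gamma\Big(b_\gamma+\sum_Rw_R|R|\operatorname*{avg}_{g_i\in t_iS_ia_{R,i}}z(g_1\cdots g_N\gamma_R)\Big).\tag{4}$$
The summand depends on $g_i$ only through $g_i\gamma_R$. This point is uniformly distributed on
$$B_{R,i}(t_i\gamma):=t_iS_ia_{R,i}\gamma_R.$$
This set has at most $s$ elements, depends only on $t_i\gamma$, and is $G_i$-equivariant in $t_i\gamma$. Choosing one group element for each of its points puts the average in the form of Lem. 5.

**Encoders.** Fix three seeds $r_1,r_2,r_3$. For each $G$-orbit $O$, encoder $i$ does the following.

1. For each $\omega=g\gamma\in G_i\gamma$, it forms a *record*. The record contains $e_{i,O}(g)$ and, for each $R$ in (4), the result of $\mathrm{Sort}_{r_1}$ on the vectors $e_{i,O_R}$ of the points of $B_{R,i}(\omega)$.
2. It groups the points $\omega$ by their cell, applies $\mathrm{Sort}_{r_2}$ to the records of each group, and keeps the first result.
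3. It applies $\mathrm{Sort}_{r_3}$ to the $n_i$ retained records and outputs the result.

The group $G_i$ permutes the records, and permutes the groups in step 2 transitively. So this is a $G_i$-network of size $\mathrm{poly}(s)$ with fixed output neurons. It does not use the weights. If the seeds are good for all sorts, the output is the list of records of $t_{i,1}\gamma,\dots,t_{i,n_i}\gamma$ for some transversal.

**Fusion and decoders.** Assume the seeds are good in all encoders. If $O$ consists of coordinates of $X_i$ or $Y_i$, then $n_j=1$ for $j\ne i$, and $T_O(k)=z(t_{i,k}\gamma)$ lists all values on $O$.

For an input orbit, these values are the first coordinates of the signatures $c_i(t_{i,k}\gamma)$, which are in the records. The fusion network computes every later table by (4) and Lem. 5. The records contain all the data these require. It passes on the output tables and their signatures.

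Decoder $i$ recomputes $c_i$ from $X_i$. By (1) and (2), for each output neuron $\alpha\in O$ it obtains
$$z(\alpha)=\min_k\big[T_O(k)+K\|c_i(\alpha)-c_i(t_{i,k}\gamma)\|\big].$$
This is a $G_i$-network, since $\alpha$ enters only through $c_i(\alpha)$.

**Removing the seeds.** Fix $X$. Once the earlier seeds are fixed, the inputs to the next round of sorts are fixed. At most $b=\mathrm{poly}(s)$ values of the next seed are then bad for any of those sorts. Let each seed range over $\{1,\dots,10b\}$. A fraction at least $0.9^3>1/2$ of the triples is good. Run all triples in parallel and let the decoders take coordinatewise medians. ∎

### B.2 Proof of Thm. 2

Norms are Euclidean or operator norms here. "Bounded" means uniformly over $X\in\mathcal X$, good seeds, and the parameter $\lambda\in(0,1]$ below. Complex representations are implemented as real ones of twice the dimension.

**Factoring the layers.** Complexify the feature spaces and split them into irreducible representations. This gives at most $s$ *components* $v$, to which we add the constant $1$. Each lies in a space $U_1^v\otimes\cdots\otimes U_N^v$, where $U_i^v$ is an irreducible unitary representation of $G_i$. Moreover,
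$$\mathrm{Hom}_G\Big(\bigotimes_i(U_i^{v'}\otimes U_i^{v''}),\bigotimes_iU_i^v\Big)=\bigotimes_i\mathrm{Hom}_{G_i}(U_i^{v'}\otimes U_i^{v''},U_i^v).$$
This space has dimension at most $s^3$. Fix a basis of product maps in it.

Every component is now an input component, an activation of an invariant scalar, or a sum of $\mathrm{poly}(s)$ *terms*
$$w\,(\beta_1\otimes\cdots\otimes\beta_N)(v'\otimes v'').\tag{5}$$
Here $v',v''$ are earlier components, and the weights enter only through the scalars $w$. We keep all basis terms, including those with $w=0$.

**Spanning matrices.** Put $n=2s$. For each $v$, encoder $i$ computes a matrix $Z_i^v$ with $n$ columns, each an equivariant polynomial map from $X_i$ to $U_i^v$.

- If $U_i^v$ is trivial, take $Z_i^v=(1,0,\dots,0)$.
- Otherwise, if $v$ is an input component, it belongs to $X_i$. Take $Z_i^v=(v,0,\dots,0)$.
- Otherwise, let $W$ concatenate the matrices $\beta_i(Z_i^{v'}\otimes Z_i^{v''})$ over the terms of $v$. Take $Z_i^v=W\Pi$ for a constant matrix $\Pi$ chosen as follows.

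The row vectors $uW(X_i)$, over all $u$ and $X_i$, form a semialgebraic cone of real dimension at most $3s$. Its closure is a semialgebraic cone of the same dimension. For a nonzero $y$, the equation $y\Pi=0$ imposes $4s$ independent real conditions on $\Pi$. By dimension counting, a generic $\Pi$ kills no nonzero vector in the closure.

Compactness of the unit sphere now gives $\|uW\|\le C\|uW\Pi\|$ for all $u$ and $X_i$. So the map $uZ_i^v\mapsto uW$ is well defined and has norm at most $C$. Extending it by zero on the orthogonal complement gives
$$W=Z_i^vA,\qquad\|A\|\le C.\tag{6}$$

**Square matrices.** Using $n$ coefficients per factor would take $n^N$ coefficients in total. We reduce to exactly $k=\dim U_i^v$ columns with the matrices $Q_r=(r^{ab})_{a\le n,\,b\le k}$ of Gabizon & Raz (2008).

For a $k\times n$ matrix $J$ of rank $k$, the polynomial $\det(JQ_r)$ in $r$ is nonzero and has degree at most $nk^2$. To see this, row-reduce so that the last nonzero entries are in positions $a_1<\dots<a_k$. Entry $(j,b)$ of $JQ_r$ then has degree $a_jb$. The diagonal term of the determinant has strictly the largest degree.

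Let $r$ range over $1,\dots,T$, where $T=4s^5+1$. On each $k$-dimensional space of row vectors, consider the least singular values of the $T$ maps $Q_r$. The $(nk^2+1)$th smallest of them is positive, and is continuous on the compact Grassmannian. It thus has a positive minimum.

Put $F_i^v=Z_i^vQ_r$. Applying the last fact to a $k$-dimensional space containing the rows of $Z_i^v$ shows that, for each $X_i$, all but $nk^2$ seeds satisfy
$$Z_i^v=F_i^vA'\quad\text{with }A'\text{ bounded}.\tag{7}$$
When $U_i^v$ is trivial, put $F_i^v=1$ instead. Call a seed *good* if (7) holds for all $i$ and $v$. At most $2s^5$ seeds are not good.

**Messages.** For each term of $v$, put $H=\beta_i(F_i^{v'}\otimes F_i^{v''})$. For a component $v$ of $X_i$, put $H=v$. Write $F=F_i^v$.

For a good seed, $H=FA$ with $A$ bounded. If $U_i^v$ is nontrivial, this follows from (6) and (7), since each $F$ is its $Z$ times a constant matrix. If it is trivial, then $F=1$ and $H$ is bounded on $\mathcal X$.

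Encoder $i$ sends all the invariant matrices $F^*F$ and $F^*H$, for all seeds.

**Fusion.** The fusion network computes
$$A_\lambda=(F^*F+\lambda I)^{-1}F^*H$$
by Gaussian elimination. Every pivot $t$ is at least $\lambda$, so its reciprocal is $\lambda^{-1}/\max(t/\lambda,1)$. For good seeds, the singular value decomposition of $F$ gives
$$\|A_\lambda\|\le\|A\|,\qquad\|FA_\lambda-H\|\le\sqrt\lambda\,\|A\|.\tag{8}$$

It then computes a coefficient vector $a^v$ for each component. For the constant, $a^v=1$. For an input, $a^v=A_\lambda$. For an activation of $v'$, $a^v=\sigma(\operatorname{Re}a^{v'})$. Otherwise it evaluates the sum of the terms (5), replacing each $\beta_i$ by its $A_\lambda$ and $v',v''$ by $a^{v'},a^{v''}$. All these arrays have the same dimensions as in $M$, so the size is $\mathrm{poly}(s)$.

We claim that $a^v$ is bounded and that
$$\Big(\bigotimes_iF_i^v\Big)a^v\to v$$
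uniformly as $\lambda\to0$, for good seeds. For inputs this is (8). For a term, (8) shows that applying $\bigotimes_iF_i^v$ to its replacement gives
$$w\,\Big(\bigotimes_i\beta_i\Big)\Big(\big(\textstyle\bigotimes_iF_i^{v'}\big)a^{v'}\otimes\big(\bigotimes_iF_i^{v''}\big)a^{v''}\Big)+O(\sqrt\lambda),$$
and the claim follows by induction. For an activation, all the matrices $F$ equal $1$, and $\sigma$ is uniformly continuous on bounded sets.

**Decoders.** Decoder $i$ recomputes $F_i^v$ and assembles the vectors $F_i^va^v$ for the components of $Y_i$. Taking real parts gives an equivariant candidate $y_r$ for each seed. For small $\lambda$, more than half of the candidates are within $\delta=\varepsilon/4$ of $Y_i$.

A coordinatewise median would not be equivariant, so we put
$$\rho_r=\operatorname*{median}_{r'}\|y_r-y_{r'}\|^2,\qquad \mu_r=\Big(1-\frac{\rho_r}{8\delta^2}\Big)_+,\qquad \hat Y_i=\frac{\sum_r\mu_ry_r}{\max(\sum_r\mu_r,1)}.$$
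Accurate candidates have $\rho_r\le4\delta^2$ and hence $\mu_r\ge1/2$. So $\sum_r\mu_r\ge1$. Any candidate with $\mu_r>0$ is within $\sqrt8\,\delta$ of an accurate one, because two majorities intersect. Thus $\hat Y_i$ is a convex combination of vectors within $4\delta=\varepsilon$ of $Y_i$. Replacing $\varepsilon$ by $\varepsilon/N$ bounds the joint error. ∎

**Pointwise ReLU.** For $|t|\le1$, iterate $y\mapsto y(3-y^2)/2$ from $y=t$. Each step preserves the sign and the interval $[-1,1]$. It multiplies $|y|$ by at least $11/8$ while $|y|\le1/2$, and afterwards multiplies $1-|y|$ by at most $3/4$. So $t(1+y)/2$ is within $\delta$ of $\mathrm{ReLU}(t)$ after $O(\log(2+1/\delta))$ steps. Pointwise products are equivariant bilinear maps. Rescaling and substituting this iteration for each ReLU changes $M$ by $O(\delta)$ on $\mathcal X$ for small $\delta$. Thm. 2 then gives the bound stated in §3.3.

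### B.3 Proof of Thm. 3

Replace $G$ by its image in the permutations of the coordinates. Write $G=H_1\times\cdots\times H_n$, using the given factors in (a) and the Sylow subgroups in (b). Then $n\le d$.

Each $H_i$ has a chain of point stabilizers with successive indices between $2$ and $d$. Applying Lem. 1 along the tree of left cosets computes a minimum over $H_i$ in size $O(d|H_i|)$, compatibly with left translation.

**Isolating one factor.** We first construct a vector $y_i$ of at most $d$ neurons, permuted by $H_i$ and fixed by the other factors, such that
$$\|gx-x\|\le2d\,\|gy_i-y_i\|\qquad(g\in H_i).\tag{9}$$
In (a), take $y_i=X_i$.

In (b), let $x_\Omega$ be the part of the input on an orbit $\Omega$. The group acts on $\Omega$ through a quotient $Q$ of order $|\Omega|$. For $a\in Q$, put
$$\nu(a)=\max_{a'\in Q}\varphi_r(a'^{-1}x_\Omega)-\varphi_r(a^{-1}x_\Omega).$$
Choose $a_0$ with $\nu(a_0)=0$. By Lem. 2, all but $\mathrm{poly}(d)$ seeds satisfy $\|aa_0^{-1}x_\Omega-x_\Omega\|\le2\nu(a)$ for all $a$ and $\Omega$.

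Suppose $H_i=P_p$. For each $b$ in the Sylow $p$-subgroup of $Q$, let $y_i(\Omega,b)$ be the minimum of $\nu(a)$ over all $a$ with $p$-part $b$. Only $H_i$ moves these neurons.

The entry at the $p$-part of $a_0$ is zero. So for $g\in H_i$ there is an $a$ with $\nu(a)\le\|gy_i-y_i\|$ such that the $p$-part of $aa_0^{-1}$ is the image of $g$. The $p$-part of an element of $Q$ is a power of that element with exponent less than $d$. The triangle inequality now gives (9).

**Removing and restoring the factors.** With a second seed $r'$, define for $g\in H_i$
$$\kappa_i(g)=4d\Big(\max_{h\in H_i}\varphi_{r'}(h^{-1}y_i)-\varphi_{r'}(g^{-1}y_i)\Big).$$
Choose $g_i$ with $\kappa_i(g_i)=0$. By Lem. 2 and (9), all but $\mathrm{poly}(d)$ seeds $r'$ satisfy $\|gg_i^{-1}x-x\|\le\kappa_i(g)$ for all $i$ and $g$.

Let $L$ be a Lipschitz constant of $f$. Starting from $x^{(0)}=x$, compute
$$x^{(i)}=\min_{g\in H_i}\big(g^{-1}x^{(i-1)}+\kappa_i(g)\big),\qquad w^{(n)}=f(x^{(n)}),\qquad w^{(i-1)}=\min_{g\in H_i}\big(gw^{(i)}+L\kappa_i(g)\big).$$
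The factors commute and act by isometries, so (1) gives $x^{(i)}=g_i^{-1}x^{(i-1)}$. Equivariance of $f$ gives
$$\|gf(x^{(i)})-g_if(x^{(i)})\|\le L\|gg_i^{-1}x-x\|\le L\kappa_i(g).$$
Hence (1) gives $w^{(i)}=f(x^{(i)})$ for $i=n,\dots,0$. In particular $w^{(0)}=f(x)$.

This is a $G$-network for every pair of seeds. On the arrays $x^{(i)}$ and $w^{(i)}$, let $H_j$ act as on the original coordinates if $j>i$, and trivially otherwise. The bracketed terms are indexed by pairs $(g,\omega)$, where $\omega$ is a coordinate. An element $a\in H_i$ sends $(g,\omega)$ to $(ag,\omega)$ in the first recursion, and to $(ag,a\omega)$ in the last. All of $G$ acts trivially on the copy of $f$. In (a), step $i$ need only be applied to $X_i$ and $Y_i$, so the network has one fusion.

Each pair of seeds costs $s+\mathrm{poly}(d)\sum_i|H_i|$ neurons. As in B.1, the median over $\mathrm{poly}(d)$ pairs is correct for every input. ∎

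### B.4 Proof of Thm. 4

The proof hides a twist from the network, in the spirit of Cai et al. (1992) and Buss et al. (2001). We choose the underlying linear relation at random, so that no fixed choice of hidden representations is adapted to it.

Let $P$ be a $p$-group, written additively. Put $\zeta=e^{2\pi\mathrm i/q}$, and write characters as homomorphisms $\chi:P\to\mathbb Z_q$. Let $G$ act through its projection onto $P$. Set
$$\beta=q^{-6/\varepsilon},\qquad\ell=\lceil(\varepsilon/3)\log_q|P|\rceil+1,\qquad m=3\ell.$$
Then $\ell\ge2$, $\beta^\ell\le|P|^{-2}$ and $q^m\le q^6|P|^\varepsilon$.

As in Alon & Roichman (1994), there is a list $B$ of $\lceil4\beta^{-2}\ln(4|P|)\rceil$ characters such that
$$\psi(g):=\operatorname*{avg}_{\chi\in B}\zeta^{\chi(g)}\quad\text{satisfies}\quad|\psi(g)|\le\beta\quad(g\ne0).$$
Indeed, for a random list Hoeffding's inequality bounds each failure probability by $4e^{-|B|\beta^2/4}\le1/|P|$, and there are $|P|-1$ conditions.

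**The task.** The vocabulary is $B\times\mathbb Z_q$, with $g(\chi,t)=(\chi,t+\chi(g))$. A sentence is a sequence of $m$ words $(\chi_j,t_j)$, encoded one-hot in $d=m|B|q$ coordinates. Call it *balanced* if $\sum_j\chi_j=0$, and *accepted* if also $\sum_jt_j=0$. Acceptance is invariant.

Acceptance has a Boolean circuit of size $\mathrm{poly}(d)$. Using $\min$ and $1-t$ as gates turns it into a ReLU network $C:[0,1]^d\to[0,1]$. Let $\rho$ clip $2t-1/2$ to $[0,1]$ in each coordinate, and let $e(x)=\max_\omega\min(|x_\omega|,|x_\omega-1|)$. Put
$$f(x)=\min\{C(\rho(x)),\,(1-4e(x))_+\}.$$
If $e(x)\ge1/4$, then $f(x)=0$. Otherwise $\rho(x)$ is Boolean. Hence $f$ is invariant on all of $\mathbb R^d$, and it indicates acceptance on sentences.

Draw $\chi_1,\dots,\chi_m$ uniformly from $B$, conditioned on balance. Independently, draw $t$ uniformly subject to $\sum_jt_j\in\{0,q/p\}$. Then $f$ is a uniform bit.

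**Most sentences avoid the network's characters.** Fix a block network of cost $S$. Let $\mathcal F$ consist of the zero character, the characters of $P$ occurring in the output spaces of bilinear maps, and, for each block, all characters that vanish on the kernel of the action of $P$ on its input space. Then $|\mathcal F|\le S+1$.

Call $c\in\mathbb Z_q^m$ *nearly constant* if fewer than $\ell$ of its entries differ modulo $p$ from a common residue, denoted $\mathrm{maj}(c)$. Put $\pi(c)=\sum_jc_j\chi_j$. Call $(\chi_1,\dots,\chi_m)$ *safe* if every $c$ with $\pi(c)\in\mathcal F$ is nearly constant.

Fix a character $\chi$ and a vector $c$ that is not nearly constant. Before conditioning on balance,
$$\Pr\Big[\pi(c)=\chi,\ \sum_j\chi_j=0\Big]=\frac1{|P|^2}\sum_{g,h\in P}\zeta^{-\chi(g)}\prod_j\psi(c_jg+h).$$
If $g\ne0$, the indices with $c_jg+h=0$ have congruent $c_j$ modulo $p$. So at least $\ell$ factors have modulus at most $\beta$. If $g=0$ and $h\ne0$, all factors do. The probability is therefore at most $|P|^{-2}+\beta^\ell\le2|P|^{-2}$.

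Similarly, balance has probability at least $|P|^{-1}-\beta^m\ge1/(2|P|)$. A union bound over $c$ and $\chi\in\mathcal F$ gives, after conditioning,
$$\Pr[\text{not safe}]\le\frac{4q^m(S+1)}{|P|}\le\frac{4q^6(S+1)}{|P|^{1-\varepsilon}}.\tag{10}$$

**The twist.** Fix a safe balanced choice. For nearly constant $c$, put $\mu(c)=(q/p)\,\mathrm{maj}(c)\in\mathbb Z_q$. If $c$, $c'$ and $c+c'$ are all nearly constant, some index is exceptional for none of them, because $m=3\ell$. Hence
$$\mu(c+c')=\mu(c)+\mu(c').\tag{11}$$

Since $0\in\mathcal F$, the map $\mu$ is a homomorphism on $\ker\pi$. Characters of a subgroup extend to the whole group, so there is $\theta\in\mathbb Z_q^m$ with $\mu(c)=\langle\theta,c\rangle$ on $\ker\pi$. The all-ones vector lies in $\ker\pi$, so $\sum_j\theta_j=q/p$.

Let $\mathcal D$ be the image under $\pi$ of the nearly constant vectors. For such vectors define
$$\tau(\pi(c))=\langle\theta,c\rangle-\mu(c).$$
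Two nearly constant preimages differ by an element of $\ker\pi$, so (11) shows that $\tau$ is well defined on $\mathcal D$. Safety and (11) also give
$$\chi,\chi'\in\mathcal D,\ \ \chi+\chi'\in\mathcal F\quad\Longrightarrow\quad\chi+\chi'\in\mathcal D,\ \ \tau(\chi+\chi')=\tau(\chi)+\tau(\chi').\tag{12}$$

Let $x$ and $x'$ be the sentences with second coordinates $t$ and $t+\theta$. For a complexified feature $z$, write $z_\chi$ for the component on which $g\in P$ acts by $\zeta^{\chi(g)}$. We claim that every feature has only components in $\mathcal D$ on these two inputs, and that
$$z_\chi(x')=\zeta^{\tau(\chi)}z_\chi(x)\qquad(\chi\in\mathcal D).\tag{13}$$

*Inputs.* Word $j$ has Fourier components with characters $r\chi_j$, for $r\in\mathbb Z_q$. Shifting it by $\theta_j$ multiplies them by $\zeta^{r\theta_j}$. Since $\ell\ge2$, a vector with one nonzero entry is nearly constant with majority zero. Thus $\tau(r\chi_j)=r\theta_j$.

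*Affine and bilinear maps.* Linear equivariant maps preserve characters, and constants have character zero, with $\tau(0)=0$. A bilinear map sends components $\chi,\chi'$ to the component $\chi+\chi'$. That component vanishes unless $\chi+\chi'\in\mathcal F$, in which case (12) applies.

*Blocks.* Let $z$ be the input and $y$ the output of a block. Let $R$ be the intersection of $\operatorname{im}\pi$ with the group of characters that this block contributed to $\mathcal F$. By safety $R\subseteq\mathcal D$, and by (12) $\tau$ is a homomorphism on $R$. By duality, there is $g\in P$ with $\tau(\chi)=\chi(g)$ on $R$.

All components of $z(x)$ and $z(x')$ lie in $R$. So $z(x')=gz(x)$, and therefore $y(x')=gy(x)$. The common kernel of the characters in $R$ fixes $z(x)$, hence also $y(x)$. Thus $y(x)$ has only components in $R$, and (13) follows for $y$.

An invariant output has character zero, so by (13) it is equal on $x$ and $x'$. The shift $t\mapsto t+\theta$ is a bijection from $\{\sum_jt_j=0\}$ to $\{\sum_jt_j=q/p\}$. Conditioned on any safe choice, the output is therefore independent of $f$. The probability of a correct prediction is at most $\tfrac12+\tfrac12\Pr[\text{not safe}]$, and (10) completes the proof. ∎
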